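# INTEGRABLE CONTROLS AND THE LIMITS OF DUALITY IN INTERTEMPORAL LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear optimal control problems on $[0,1]$ with mixed constraints and integrable controls are studied without the finiteness conditions of Rockafellar's duality theorem. Every sentence of first-order arithmetic is translated into a problem with constant integer data and only one unbounded control, whose duality gap is 0 if the sentence is true and 1 if it is false. The dimension grows with the sentence. In suitable dimensions, constant rational data also produce every nonnegative arithmetical number as a gap, and value functions of two parameters outside any prescribed finite Baire class. By contrast, the value over essentially bounded controls is a double limit of penalty approximations. For continuous time-dependent data, the problems with equal and finite primal and dual values form an analytic set. Already with one state and smooth coefficients this set is complete analytic, and hence not Borel.

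**Key words.** intertemporal linear programming, duality gap, integrable controls, chattering, arithmetical hierarchy, analytic sets

**AMS(MOS) subject classifications.** 49N15, 90C05, 03D55, 03E15

**1. Introduction.** A finite-dimensional linear program with a finite value has a solution, and its dual has the same value. In continuous time both assertions need hypotheses. For the problems that go back to Bellman [1], such hypotheses were supplied by Tyndall [2], Grinold [3] and others, with essentially bounded controls. Rockafellar [4] treated a wider linear-quadratic class and admitted controls in $\mathcal L^1$ in order to close duality gaps. He proved strong duality under either of two *finiteness conditions*, each of which removes the state-dependent constraints from one of the two problems [4, Thm. 6.3]. He pointed out that more general theorems are possible, and suggested impulse controls as a route to them.

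Our aim is to show how far such generalizations can go. Linear problems suffice for this. The primal problem is

$$(\mathcal P)\qquad\begin{array}{ll}\text{minimize}&\int_0^1p\cdot u\,dt+p_e\cdot x(0)\\[2pt] \text{subject to}&\dot x=Bu,\quad Cx+Du\ge q\ \text{ a.e.},\quad D_ex(0)+C_ex(1)\ge q_e,\end{array}$$

where $u\in\mathcal L^1$ and $x$ is absolutely continuous. Its dual, with $v\in\mathcal L^1$, is

$$(\mathcal Q)\qquad\begin{array}{ll}\text{maximize}&\int_0^1q\cdot v\,dt+q_e\cdot v_e\\[2pt] \text{subject to}&-\dot y=C^*v,\quad B^*y+D^*v=p,\quad v\ge0\ \text{ a.e.},\\ &y(1)=C_e^*v_e,\quad y(0)+D_e^*v_e=p_e,\quad v_e\ge0.\end{array}$$

This pair falls under [4, Examples 5.2 and 5.3]. The data are constant unless the contrary is stated.

For constant integer data, we show that deciding whether $\inf(\mathcal P)=\sup(\mathcal Q)$ is at least as hard as deciding the truth of an arbitrary sentence of arithmetic. Thus no criterion expressible in arithmetic characterizes strong duality in all dimensions. Nor can any fixed number of successive limits of finite computations produce $\inf(\mathcal P)$ in all dimensions. This goes well beyond undecidability, and it depends on the choice of $\mathcal L^1$, since three limits always suffice for bounded controls. For time-dependent data, one state is enough to exclude every Borel criterion.

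The closest earlier results are of two kinds. On the positive side, Shindin and Weiss [5], [6] treat a special class of constant-coefficient programs with impulse controls. There feasibility reduces to a finite linear program, and feasible pairs are strongly dual. In semidefinite programming, where gaps do occur, Ramana [7] found an extended dual without a gap. On the negative side, Fijalkow et al. [8] proved reachability undecidable for discrete-time linear systems whose control set is a finite union of affine subspaces. Dantam and Pouly [9] study decidability in continuous time under control constraints.

The idea of evaluating quantifiers on nested sequences of shrinking time intervals is due to Asarin and Maler [10] and was extended by Bournez [11]. They use discontinuous, piecewise constant vector fields, which can branch on the state. A convex problem has no such branching. We obtain the intervals from a self-similar trajectory of the kind discovered by Fuller [12], [13], and the existential quantifiers from the continuity of a single state. Counting successive limits as a measure of difficulty follows Hansen [14].

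Bounded controls are discussed in §2. The construction occupies §§3–5, and the main theorems are in §6. Time-dependent data are treated in §7, where the lower bound is matched by an upper bound. For constant data we do not prove a matching upper bound.

**2. Approximate feasibility and bounded controls.** Dual values will be determined by the following observation, which also holds for continuous time-dependent data.

PROPOSITION 2.1. *Suppose that for every $\delta>0$ there is a pair $(x,u)$ with $\dot x=Bu$ and objective value $c$ that violates no inequality by more than $\delta$ (a.e. for the running constraints). Then $\sup(\mathcal Q)\le c$.*

*Proof.* If $(v,v_e)$ is feasible in $(\mathcal Q)$, integration by parts gives

$$c-\int_0^1q\cdot v\,dt-q_e\cdot v_e=\int_0^1v\cdot(Cx+Du-q)\,dt+v_e\cdot(D_ex(0)+C_ex(1)-q_e).$$

The integral on the right exists because $D^*v=p-B^*y$ is bounded. The right side is at least $-\delta(\|v\|_1+|v_e|_1)$. Let $\delta\to0$. □

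For positive integers $R$ and $\lambda$, let $\varphi_{R,\lambda}$ be the minimum of the objective of $(\mathcal P)$ plus $\lambda$ times the total violation

$$\int_0^1\big|[q-Cx-Du]_+\big|_1dt+\big|[q_e-D_ex(0)-C_ex(1)]_+\big|_1,\tag{2.1}$$

subject to $\dot x=Bu$, $|u(t)|_\infty\le R$ and $|x(0)|_\infty\le R$. These are bounded problems in the sense of [4, Example 5.4].

PROPOSITION 2.2. *The number $\varphi_{R,\lambda}$ is continuous in $(q,q_e)$, and for rational data it can be computed to any prescribed accuracy. The infimum in $(\mathcal P)$ over $u\in\mathcal L^\infty$ equals $\lim_{R\to\infty}\lim_{\lambda\to\infty}\varphi_{R,\lambda}$.*

*Proof.* The expression (2.1) is Lipschitz in $(q,q_e)$, uniformly in $(x,u)$. This gives continuity.

Averaging $u$ over $N$ equal subintervals preserves the objective and the values of $x$ at the nodes. Freeze $x$ in (2.1) at the left node of each subinterval, with an error $O(1/N)$. After this change, averaging does not increase (2.1), by Jensen's inequality. Hence $\varphi_{R,\lambda}$ is within an explicit $O(1/N)$ of the value of a finite linear program.

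For fixed $R$, the pairs $(u,x(0))$ form a weakly compact set in $\mathcal L^2\times\mathbf R^n$. The penalized objectives are weakly lower semicontinuous and increase with $\lambda$. Their minima therefore tend to the constrained minimum on this set, possibly $\infty$. Now let $R\to\infty$. □

Write $\mathbf N=\{0,1,\dots\}$. A relation on $\mathbf N$ is *arithmetical* if it is first-order definable from addition and multiplication. A real number is arithmetical if the set of rationals below it is. Computable relations are arithmetical, whereas the set of codes of true sentences is not (Gödel and Tarski; see [15, Chap. 14]).

Continuous functions have *Baire class* 0, and pointwise limits of sequences of functions of class $N$ have class $N+1$. A level set of a function of class $N$ belongs to the Borel class $\boldsymbol\Pi^0_{N+1}$ [16, §24]. By Proposition 2.2, the value over bounded controls has Baire class 2 as an extended-real-valued function of $(q,q_e)$.

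**3. A clock enforced by linear constraints.** Let $r>1$ satisfy $r+r^{-1}=1+\sqrt5$, and put

$$T=(3+\sqrt5)/6,\qquad t_i=T(1-r^{-i})\quad(i\in\mathbf N).$$

Then $5/2<r<3$, $t_1>1/2$ and $1-T>1/8$. An interval $J=[t^-,t^+]$ of length $\ell$ consists of the pieces

$$J(i)=[t^-+\ell t_i,\ t^-+\ell t_{i+1}]$$

and the *tail* $[t^-+\ell T,t^+]$. The *type* of $J(i)$ is $i$ modulo 4. To the types $a=0,1,2,3$ we assign, in this order, the sign pairs

$$(\mu^a,\nu^a)=(-1,1),\ (1,1),\ (1,-1),\ (-1,-1).$$

The *clock* has states $\xi,\xi',\eta,\eta',\tau,\gamma,\zeta$ and controls $\mu,\nu,\alpha,\beta$, with $|\mu|,|\nu|\le1$. Its conditions are

$$\xi=0,\quad3\xi'=\tau,\quad\gamma=\eta,\quad\zeta=0;\tag{3.1}$$

$$\begin{gathered}\dot\xi=\xi',\quad\dot\xi'=\mu,\quad\dot\eta=\eta',\quad\dot\eta'=-\nu,\quad\dot\tau=-1,\quad\dot\gamma=0,\\ \dot\zeta=\alpha+\beta+\gamma/3,\quad\alpha\ge|\xi|,\quad\beta\ge|\eta|;\end{gathered}\tag{3.2}$$

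$$\eta=\eta'=\tau=0,\quad\zeta\le0.\tag{3.3}$$

The length $\ell$ does not appear in them.

PROPOSITION 3.1. *There is exactly one solution of* (3.2) *on $J$ that satisfies* (3.1) *at $t^-$ and* (3.3) *at $t^+$. It has*

$$\alpha=|\xi|,\quad\beta=|\eta|,\quad\mu=\operatorname{sgn}\eta,\quad\nu=\operatorname{sgn}\xi\quad\text{a.e.}$$

*The pair $(\mu,\nu)$ equals $(\mu^a,\nu^a)$ on pieces of type $a$ and $(0,0)$ on the tail. If $\ell\le1$, every state is 2-Lipschitz and bounded in absolute value by $2\ell$.*

*Proof.* Define

$$X(s)=\frac{s^2}2-\frac{2r^2s}{r^2+1}+\frac{r^4}{r^4+1}\qquad(1\le s\le r^2).$$

Substitution gives

$$X(r^2)=-r^4X(1),\quad X'(r^2)=-r^2X'(1),\quad X(r)=0,\quad X'(r)=r(3-\sqrt5)/2.$$

The rule $X(r^2s)=-r^4X(s)$, with $X=0$ on $(-\infty,0]$, therefore extends $X$ to a function with Lipschitz derivative on $\mathbf R$. The two roots of the quadratic have product less than 2, so the second root is less than 1. Thus $X<0$ on $[1,r)$ and $X>0$ on $(r,r^3)$. It follows that $X''(s)=\operatorname{sgn}X(rs)$ a.e.

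With $s=1-(t-t^-)/(\ell T)$, set

$$\bar\xi(t)=-(\ell T/r)^2X(rs),\qquad\bar\eta(t)=-(\ell T/r^2)^2X(r^2s).$$

Their second derivatives are $\bar\mu$ and $-\bar\nu$, where $\bar\mu=\operatorname{sgn}\bar\eta$ and $\bar\nu=\operatorname{sgn}\bar\xi$. These signs follow the stated pattern. Both functions vanish on the tail, and $\bar\xi$ starts at 0 with slope $\ell/3$.

Consider any $\xi$ with these initial values and $\ddot\xi=\mu$, and any $\eta$ with $\ddot\eta=-\nu$ and $\eta(t^+)=\dot\eta(t^+)=0$. Differentiating $\eta\dot\xi-\xi\dot\eta$ yields

$$\int_J(\eta\mu+\xi\nu)\,dt=-\ell\,\eta(t^-)/3.\tag{3.4}$$

For $(\bar\xi,\bar\eta)$, this shows that $\alpha=|\bar\xi|$ and $\beta=|\bar\eta|$ give $\zeta(t^+)=0$. So a solution exists. The bounds on its states follow by integration.

Any solution has $\int_J(\alpha+\beta)\,dt\le-\ell\eta(t^-)/3$. Apply (3.4) to $(\xi,\bar\eta)$ and to $(\bar\xi,\eta)$, and add:

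$$\int_J(\bar\eta\mu+\bar\xi\nu+\xi\bar\nu+\eta\bar\mu)\,dt\ \ge\ \int_J(|\bar\eta|+|\bar\xi|+\alpha+\beta)\,dt.$$

Each term on the left is at most the corresponding term on the right, so all four pairs are equal a.e. Before the tail, the first two equalities give $\mu=\bar\mu$ and $\nu=\bar\nu$. On the tail, the last two give $\xi=\eta=0$, and hence $\mu=\nu=0$. They also give $\alpha=|\xi|$ and $\beta=|\eta|$ throughout. The endpoint conditions now determine all the states. □

**4. Nested intervals and polynomial values.** Fix integers $m,d\ge1$. For $\kappa=(k_1,\dots,k_j)\in\mathbf N^j$, write $|\kappa|=k_1+\dots+k_j$, and let $\kappa k$ denote $\kappa$ followed by $k$. Starting from $J_\emptyset=[0,1]$, define

$$I^a_{\kappa k}=J_\kappa(4k+a)\quad(a=0,1,2,3),\qquad J_{\kappa k}=I^1_{\kappa k}.$$

For $1\le j\le2m$ and $\kappa\in\mathbf N^j$, we call $I^a_\kappa$ a *cell* of level $j$ and type $a$. Its length is

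$$|I^a_\kappa|=(t_2-t_1)^j\,r^{1-a-4|\kappa|}.\tag{4.1}$$

Two cells are nested or have disjoint interiors, and only cells of type 1 contain others. Let $E^a_j$ be the union of the cells of level $j$ and type $a$. Put also $E^0_0=\{0\}$, $E^1_0=[0,1]$ and $E^2_0=\{1\}$.

PROPOSITION 4.1. *Let $f$ be a real function on a union of cells with disjoint interiors. Suppose that on each of these cells $I$ it is $\Lambda$-Lipschitz and satisfies $|f|\le\Lambda|I|$. Then $f$ has a $16\Lambda$-Lipschitz extension to $[0,1]$ with $|f|\le\Lambda$.*

*Proof.* We first show that a cell $I'$ disjoint from a cell $I$ is at distance at least $|I|/8$ from it. Let $K$ be the neighboring piece of $I$ on the side of $I'$. If $I=I^0_{\kappa0}$ and $I'$ is on its left, take $K=I^0_\kappa$. Then $|K|>|I|/3$, and $|K|>|I|$ when $K$ is on the left.

If $I'$ lies beyond $K$, the claim is clear. Otherwise $K$ has type 1 and contains $I'$. If $K$ is on the left, its tail separates $I'$ from $I$ and has length greater than $|I|/8$. If $K$ is on the right, $K(0)$ separates them and has length greater than $|I|/6$.

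For $t\in I$ and $t'\in I'$ we obtain

$$|f(t)-f(t')|\le\Lambda(|I|+|I'|)\le16\Lambda|t-t'|.$$

For adjacent cells, use their common endpoint. Thus $f$ is $16\Lambda$-Lipschitz on its domain. Extend it with the same constant and truncate at $\pm\Lambda$. □

We now begin to assemble a constraint system. Each state has a control of its own as its derivative, so that differential equations become mixed constraints. One state, to be used in §5, is called $h$. *All states and controls except $\dot h$ are confined to $[-M,M]$, and $\dot h$ occurs in no constraint.* The integer $M$ will be chosen in Theorem 5.1.

Take one copy of the clock variables for each $j=0,\dots,2m-1$, with $|\mu_j|,|\nu_j|\le1$ at all times. Define affine functions of these controls by

$$g_0^1=0,\qquad g^a_{j+1}=g^1_j+2-\mu^a\mu_j-\nu^a\nu_j.$$

Let $L$ be an affine expression in the bounded variables. *Imposing $L\ge0$ on $E^a_j$* will mean including the constraint

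$$L+M_L\,g^a_j\ge0\quad\text{a.e. on }[0,1],\tag{4.2}$$

where $M_L$ is an integer bound for $|L|$ on the box. An equation counts as two inequalities. On $E^0_0$ and $E^2_0$ we use endpoint constraints instead. All these constraints have constant coefficients.

For clock $j$, impose

$$\text{(3.1) on }E^0_j,\qquad\text{(3.2) on }E^1_j,\qquad\text{(3.3) on }E^2_j.\tag{4.3}$$

PROPOSITION 4.2. *Under* (4.3), *clock $j$ agrees with the solution of Proposition* 3.1 *on every $J_\kappa$ with $\kappa\in\mathbf N^j$. Whenever all clocks agree with these solutions and the bounds on the variables hold, each constraint* (4.2) *is equivalent to $L\ge0$ a.e. on $E^a_j$.*

*Proof.* Call level $j$ correct if each $g^a_j$ is 0 a.e. on $E^a_j$ and at least 2 a.e. elsewhere. At a correct level, (4.2) has the asserted meaning. Level 0 is correct.

Suppose level $j$ is correct and (4.3) holds. Conditions (3.1) and (3.3) involve only states, so by continuity they hold at the left and right ends of each $J_\kappa$, respectively. Proposition 3.1 then identifies clock $j$ on $J_\kappa$.

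Once clock $j$ has this form, $2-\mu^a\mu_j-\nu^a\nu_j$ vanishes a.e. on $E^a_{j+1}$ and is at least 2 a.e. on the rest of $E^1_j$. Outside $E^1_j$ we have $g^a_{j+1}\ge g^1_j\ge2$. So level $j+1$ is correct, and both assertions follow by induction. □

Next consider polynomials of degree at most $d$ in $2m$ variables, identified with their coefficient vectors. Let $\|F\|$ be the sum of the absolute values of the coefficients of $F$, and $\langle F\rangle$ its constant coefficient. Let $S_j$ be the linear operator that adds 1 to the $j$th argument and divides the polynomial by 100. For $\kappa\in\mathbf N^j$ put $F_\kappa=S_j^{k_j}\cdots S_1^{k_1}F$. Then

$$\|F_\kappa\|\le100^{-|\kappa|}(1+|\kappa|)^d\|F\|.\tag{4.4}$$

Introduce polynomial-valued states $Y_0,\dots,Y_{2m}$ and $Z_1,\dots,Z_{2m}$. Require $Y_0$ to be constant with initial value $F$. This is the only place where $F$ enters. For $1\le j\le2m$ impose

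$$\begin{gathered}Z_j=Y_{j-1}\text{ on }E^0_{j-1},\qquad Y_j=Z_j\text{ on }E^0_j,\qquad\dot Y_j=0\text{ on }E^0_j,E^1_j,E^2_j,\\ Z_j=S_jY_j\text{ on }E^2_j,\qquad\dot Z_j=0\text{ on }E^3_j.\end{gathered}\tag{4.5}$$

These conditions force $Y_j=F_\kappa$ on $I^0_\kappa\cup I^1_\kappa\cup I^2_\kappa$ for every $\kappa\in\mathbf N^j$. Indeed, $Z_{j+1}$ receives the value $F_\kappa$ at the left end of $J_\kappa$. In each group of four pieces it passes its value to $Y_{j+1}$, receives the image under $S_{j+1}$, and keeps that image until the next group. In particular,

$$\langle Y_{2m}\rangle=100^{-|\kappa|}F(\kappa)\quad\text{on }J_\kappa,\qquad\kappa\in\mathbf N^{2m}.\tag{4.6}$$

**5. Quantifiers from one integrable control.** A continuous nonnegative function that is positive at a point has a positive integral. If its derivative need only be integrable, that integral can be made arbitrarily small without increasing the total variation. We use this fact infinitely often, at every odd level.

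Require $h\ge0$. Add controls $w_0\in[0,1]$ and $w_m\ge0$. For $0<i<m$ add states $w_i\in[0,1]$, and impose

$$\dot w_i=0\text{ on }E^1_{2i}.\tag{5.1}$$

For $1\le i\le m$ add states $e_i,z_i$. With $j=2i-1$, impose

$$e_i=0\text{ on }E^1_j,\qquad\dot e_i=w_{i-1}\ \text{ and }\ h\ge e_i\text{ on }E^2_j,\tag{5.2}$$

$$\begin{gathered}z_i=0\text{ on }E^0_j,\qquad\dot z_i\le\min\{\alpha_j+\xi_j,\ \beta_j+\eta_j,\ w_i\}\text{ on }E^1_j,\\ \dot z_i\le0\text{ on }E^2_j,\qquad\dot z_i\le-h\text{ on }E^3_j.\end{gathered}\tag{5.3}$$

The minimum stands for three linear inequalities. Denote the entire system by $\Sigma(F)$.

Given a measurable function $\omega\ge0$, call $\kappa\in\mathbf N^{2m}$ *valid* if $\int_{J_\kappa}\omega\,dt>0$. A shorter sequence $\kappa$ of odd length is valid if $\kappa k$ is valid for some $k$. A shorter sequence of even length is valid if $\kappa k$ is valid for all $k$.

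THEOREM 5.1. *An integer $M$ can be computed from $m$ and $d$ such that the following holds whenever $\|F\|\le1$ and $\omega_0:[0,1]\to[0,1]$, $\omega:[0,1]\to[0,M]$ are measurable.*

(a) *The system $\Sigma(F)$ has a solution with $w_0=\omega_0$ and $w_m=\omega$ if and only if $\omega_0=0$ a.e. on $I^2_k$ for every invalid $k\in\mathbf N^1$.*

(b) *For each $\delta>0$ there are states and integrable controls with $w_0=1$ and $w_m=\omega$ that satisfy every constraint except $z_1=0$ on $E^0_1$. They violate that constraint by at most $\delta$.*

*Proof.* For necessity in (a), take a solution. We prove by downward induction on $i$ that

$$\kappa\in\mathbf N^{2i-1},\quad\int_{I^2_\kappa}w_{i-1}\,dt>0\quad\Longrightarrow\quad\kappa\text{ is valid.}\tag{5.4}$$

By (5.2), $h$ is positive at the common endpoint of $I^2_\kappa$ and $I^3_\kappa$. Hence $\int_{I^3_\kappa}h\,dt>0$. The state $z_i$ vanishes at the left end of $J_\kappa$ and at the right end of $I^3_\kappa$, since both points belong to $E^0_j$. By (5.3), $\dot z_i$ must be positive on a subset of $J_\kappa$ of positive measure.

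On $J_\kappa$ we have $\alpha_j+\xi_j=2[\xi_j]_+$ and $\beta_j+\eta_j=2[\eta_j]_+$. Up to a null set, these are both positive exactly on the intervals $J_{\kappa k}$. Therefore $\int_{J_{\kappa k}}w_i\,dt>0$ for some $k$. If $i=m$, this says that $\kappa k$ is valid. If $i<m$, then (5.1) makes $w_i$ a positive constant on $J_{\kappa k}$, which contains $I^2_{\kappa kl}$ for every $l$. By induction all $\kappa kl$ are valid, and again $\kappa k$ is valid. This proves (5.4). Its case $i=1$ is the required necessity.

For sufficiency, use the solution of Proposition 3.1 for clock $j$ on each $J_\kappa$ of level $j$. For $j\ge1$, hold its states constant on $I^0_\kappa$ and $I^2_\kappa$, and set $\mu_j,\nu_j,\alpha_j,\beta_j$ to zero outside $E^1_j$. Give $Y_j$ and $Z_j$ the values determined by (4.5) on the cells where they are prescribed.

By Proposition 3.1, (4.1), (4.4) and $r^4<81$, the components of these states meet the hypotheses of Proposition 4.1. The constant $\Lambda\ge1$ can be computed from $m$ and $d$. Extend them to $[0,1]$, and take any integer $M\ge16\Lambda$. Proposition 4.2 shows that (4.3) and (4.5) hold.

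Now *mark* certain valid sequences, as follows.

- Mark all valid sequences of length 1.
- For each marked $\kappa$ of odd length, mark one valid $\kappa k$.
- For each marked $\kappa$ of even length less than $2m$, mark all $\kappa k$.

For $0<i<m$ and $\kappa\in\mathbf N^{2i}$, let $w_i$ equal $|J_\kappa|$ on $J_\kappa$ if $\kappa$ is marked, and 0 otherwise. Extend by Proposition 4.1 and truncate to $[0,1]$. Define $e_i$ on $E^1_j\cup E^2_j$ by (5.2), and extend it in the same way. If $\kappa\in\mathbf N^{2i-1}$ is unmarked, then $w_{i-1}=0$ a.e. on $I^2_\kappa$, so $e_i=0$ there. For $i=1$ this uses the hypothesis on $\omega_0$.

Let $f_i\ge0$ denote the minimum in (5.3). For marked $\kappa\in\mathbf N^{2i-1}$, the number $A_\kappa=\int_{J_\kappa}f_i\,dt$ is positive, because some $\kappa k$ is marked. Let $h_\kappa$ equal $e_i$ on $I^2_\kappa$, fall linearly to zero on an initial part of $I^3_\kappa$, and vanish elsewhere. Make that part so short that

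$$H_\kappa:=\int_{I^3_\kappa}h_\kappa\,dt\le A_\kappa.$$

Put $h=\sum h_\kappa$, the sum being over marked sequences of odd length. Cells of types 2 and 3 have pairwise disjoint interiors, whatever their levels. Hence $0\le h\le1$ and

$$\sum\|\dot h_\kappa\|_1\le2\sum|I^2_\kappa|\le2.$$

Thus $h$ is absolutely continuous, however small the numbers $A_\kappa$ may be.

Finally let $z_i(0)=0$. For marked $\kappa\in\mathbf N^{2i-1}$, put $\dot z_i=(H_\kappa/A_\kappa)f_i$ on $J_\kappa$ and $\dot z_i=-h$ on $I^3_\kappa$. Put $\dot z_i=0$ elsewhere. The two contributions of each $\kappa$ cancel, so $z_i=0$ on $E^0_j$. Also $|z_i|,|\dot z_i|\le2$. All of (5.1)–(5.3) now hold, and (a) is proved.

For (b), keep the clocks and the polynomial states. Take $w_i=0$ for $0<i<m$ and $e_i=z_i=0$ for $i>1$. Define $e_1$ from $w_0=1$. Construct $h_k$ as above for every $k\in\mathbf N^1$, with $\sum H_k\le\min\{\delta,1\}$, and put $h=\sum h_k$. Let $z_1(0)=0$, with $\dot z_1=-h$ on $E^3_1$ and $\dot z_1=0$ elsewhere. Then $-\delta\le z_1\le0$, and all the other constraints hold. □

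**6. Duality gaps and value functions.** We need an elementary normal form. Any formula of arithmetic can be converted effectively into a string of quantifiers followed by one equation $G=0$, where $G$ is a polynomial with integer coefficients. To do so, move negations to the atoms and replace $G\ne0$ by $\exists k\,(G^2=k+1)$. Then move all quantifiers to the front, and combine equations by products and sums of squares.

Applying this to the negation of a formula gives a form that ends in $G^2>0$. Unused variables can be inserted to make the quantifiers alternate.

THEOREM 6.1 (Duality and Arithmetic). *There is an algorithm that assigns to each sentence $\Phi$ of arithmetic a problem $(\mathcal P)$ with constant integer data such that*

$$\max(\mathcal Q)=0,\qquad\min(\mathcal P)=\begin{cases}0&\text{if }\Phi\text{ is true},\\1&\text{if }\Phi\text{ is false}.\end{cases}$$

*The constraints bound all the states and all the controls but one. The dimensions depend on $\Phi$.*

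*Proof.* Write $\Phi$ as

$$\forall k_1\,\exists k_2\cdots\forall k_{2m-1}\,\exists k_{2m}:\quad F(k_1,\dots,k_{2m})>0,\tag{6.1}$$

where $F\ge0$ has rational coefficients and $\|F\|\le1$. To $\Sigma(F)$ add

$$w_m=\langle Y_{2m}\rangle\text{ on }E^1_{2m},\tag{6.2}$$

$$w_0\text{ equals a state with zero derivative.}\tag{6.3}$$

Add a control $u_0\ge0$ with $u_0+w_0=1$, and minimize $\int_0^1u_0\,dt$. Clearing denominators makes the data integral.

By (4.6) and (6.2), a sequence $\kappa\in\mathbf N^{2m}$ is valid for $\omega=w_m$ exactly when $F(\kappa)>0$. Thus $\Phi$ is true exactly when every $k\in\mathbf N^1$ is valid. By Theorem 5.1(a), the constant $w_0=0$ is always feasible. The constant $w_0=1$ is feasible if $\Phi$ is true, and no positive constant is feasible if $\Phi$ is false. This gives $\min(\mathcal P)$.

Theorem 5.1(b) and Proposition 2.1 give $\sup(\mathcal Q)\le0$. The value 0 is attained with multiplier 1 on the row $u_0\ge0$, all other multipliers zero, and $y=0$. □

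COROLLARY 6.2. *Consider problems $(\mathcal P)$ with constant integer data, of arbitrary dimensions, for which both $(\mathcal P)$ and $(\mathcal Q)$ have solutions.*

(a) *No arithmetical condition on the data is necessary and sufficient for $\min(\mathcal P)=\max(\mathcal Q)$.*

(b) *There are no integer $N$ and computable rational-valued function $\Gamma$ such that, for all these problems,*

$$\min(\mathcal P)=\lim_{n_1\to\infty}\cdots\lim_{n_N\to\infty}\Gamma(\text{data},n_1,\dots,n_N).$$

*Proof.* The assertion that such an iterated limit is less than $1/2$ is arithmetical. By Theorem 6.1, a failure of (a) or (b) would therefore make the set of true sentences arithmetical. □

The primal finiteness condition of [4] restores equality of the values. The same difficulty then appears in the existence of solutions.

COROLLARY 6.3. *From $\Phi$ one can compute a problem of the class in* [4, §4], *with constant integer data and optimal value 0, that satisfies the primal finiteness condition and has a solution exactly when $\Phi$ is true. The conditions of the minimaximum principle* [4, Thm. 6.5] *can likewise be met exactly when $\Phi$ is true.*

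*Proof.* Add $w_0=1$ to the constraints in Theorem 6.1, and minimize their total violation (2.1). In the notation of [4], the sets $V$ and $V_e$ are unit cubes, so the primal finiteness condition holds. The infimum is 0 by Theorem 5.1(b). It is attained exactly when the constraints can be met, that is, when $\Phi$ is true. The last assertion follows from [4, Thms. 6.2, 6.3 and 6.5]. □

THEOREM 6.4. *For every arithmetical real number $c\ge0$ there is a problem with constant integer data, in some dimension, for which $\min(\mathcal P)=c$ and $\max(\mathcal Q)=0$.*

*Proof.* The lengths $|I^2_k|$, $k\in\mathbf N^1$, form a computable geometric sequence with ratio $r^{-4}$. Expand $c$ greedily as $\sum_kc_k|I^2_k|$ with integers $c_k\ge0$. Then $c_k<81$ for $k\ge1$, and $k\mapsto c_k$ is arithmetical.

For each $i$ with $1\le i\le\max\{c_0,81\}$, express $c_{k_1}<i$ in the form (6.1) with the first quantifier omitted. Use the problem of Theorem 6.1 without (6.3). By Theorem 5.1(a), its minimum is the sum of $|I^2_k|$ over those $k$ with $c_k\ge i$. Its dual maximum is still 0. Combine these finitely many problems, with separate variables, by adding their objectives. □

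The next result makes no reference to computability.

THEOREM 6.5 (Value Functions). *For every $N\ge1$ there is a problem $(\mathcal P)$ with constant rational data, except that $q_e$ is a rational affine function of two real parameters $(\theta,\sigma)$, whose value function $\varphi:\mathbf R^2\to[0,\infty]$ is not of Baire class $N$. In fact $\{\varphi=0\}\notin\boldsymbol\Pi^0_{N+1}$. The dimensions depend on $N$.*

*Proof.* Let $n:\mathbf N^{N+1}\to\mathbf N$ be a computable bijection, and set

$$\mathcal S=\{b\in\{0,1\}^{\mathbf N}\mid\exists k_1\,\forall k_2\cdots:\ b_{n(k)}=1\},$$

with $N+1$ alternating quantifiers. Every $\boldsymbol\Sigma^0_{N+1}$ subset of $\{0,1\}^{\mathbf N}$ is obtained from clopen sets by this pattern of unions and intersections. It is therefore a continuous preimage of $\mathcal S$. Some of these sets are not in $\boldsymbol\Pi^0_{N+1}$ [16, Thm. 22.4], so neither is $\mathcal S$.

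Put $\theta(b)=\sum_{j\ge0}2b_j4^{-j-1}$. Modulo 4, the number $4^{j+1}\theta(b)$ lies in $[0,2/3]$ if $b_j=0$, and in $[2,8/3]$ if $b_j=1$. Hence, for $\theta=\theta(b)$,

$$b_{n(k)}=1\iff\exists a,c\in\mathbf N:\quad c=4^{n(k)+1},\quad a\equiv2\ (\mathrm{mod}\ 4),\quad|c\theta-a|<1.$$

Express the first two conditions by quantifiers followed by $G=0$. For an integer $G$, the conjunction of $G=0$ and $|c\theta-a|<1$ is equivalent to

$$\forall i\in\mathbf N:\quad1-G^2+i(i-1)+(1-2i)(c\theta-a)>0.$$

Indeed, the cases $i=0,1$ say that $|c\theta-a|<1-G^2$. When this holds, the expression for $i\ge2$ exceeds $(i-1)(i-2)$.

Consequently $b\in\mathcal S$ is equivalent to (6.1) for a polynomial $F=F^0+\theta(b)F^1$. Here $F^0$ and $F^1$ are fixed rational polynomials, scaled so that $\|F^0\|+\|F^1\|\le1$.

Use the problem of Theorem 6.1 with $F=F^0+\theta F^1$, replacing (6.2) by

$$w_m\ge\langle Y_{2m}\rangle\text{ on }E^1_{2m},\qquad\int_0^1w_m\,dt\le\sigma.$$

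The integral is represented by one more state. For $0\le\theta\le1$, let $\omega_\theta$ equal $100^{-|\kappa|}[F(\kappa)]_+$ on $J_\kappa$ for $\kappa\in\mathbf N^{2m}$, and zero elsewhere. The function $\sigma(\theta)=\int_0^1\omega_\theta\,dt$ is continuous by (4.4).

When $\sigma=\sigma(\theta)$, the constraints force $w_m=\omega_\theta$ a.e. Theorem 5.1(a) then shows that $\varphi(\theta(b),\sigma(\theta(b)))$ is 0 for $b\in\mathcal S$ and 1 otherwise. Thus $\mathcal S$ is a continuous preimage of $\{\varphi=0\}$. □

In particular, none of these value functions has an exact dual representation

$$\varphi(\theta,\sigma)=\sup_{j\in\mathbf N}\ \max_{v\in W_j}\Gamma_j(\theta,\sigma,v)$$

with $W_j$ compact and $\Gamma_j$ jointly upper semicontinuous, the value $-\infty$ being allowed. Each maximum would be upper semicontinuous, so $\{\varphi\le0\}$ would be a $G_\delta$ set. Finite-dimensional extended duals such as that of [7] have this form. So does any dual over measures or finitely additive measures whose objective, constraints included, is jointly upper semicontinuous on weak* compact balls.

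**7. Time-dependent coefficients.** Now let $B,C,D,p,q$ depend continuously on $t$, as in [4]. For fixed dimensions the data form a separable Banach space under the uniform norm. Let $\mathcal D$ be the set of data for which $\inf(\mathcal P)$ and $\sup(\mathcal Q)$ are equal and finite.

An *analytic* set is a projection of a Borel set in a product of Polish spaces. It is *complete* if every analytic subset of a zero-dimensional Polish space is a continuous preimage of it. A complete analytic set is not Borel. We use the theorem of Lusin and Sierpiński that, among the linear orders on $\mathbf N$ with the product topology, those having an infinite descending sequence form a complete analytic set [16, §27].

THEOREM 7.1. *The set $\mathcal D$ is analytic in all dimensions. It is complete analytic already within the family of one-state problems*

$$\begin{array}{ll}\text{minimize}&-x(0)\\ \text{subject to}&\dot x=u,\quad C(t)x+D(t)u\ge0\ \text{ a.e.},\quad x(0)\le1,\quad x(1)\le0,\end{array}\tag{7.1}$$

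*with $C,D$ ranging over $\mathcal C^\infty[0,1]$.*

*Proof.* Feasibility in $(\mathcal P)$ is a closed condition on the data together with $(u,x(0))\in\mathcal L^1\times\mathbf R^n$, and the objective is jointly continuous. The same is true for $(\mathcal Q)$. By weak duality, the data belong to $\mathcal D$ exactly when, for every $j\ge1$, there are primal and dual feasible points whose objectives differ by less than $1/j$. Thus $\mathcal D$ is a countable intersection of analytic sets and is analytic.

Given a linear order $\prec$ on $\mathbf N$, put

$$\ell_i=2^{-i-1},\qquad a_i=\sum_{j\succ i}\ell_j,\qquad K_i=(a_i,a_i+\ell_i).$$

These intervals are disjoint and have total length 1. Moreover $K_j$ lies to the right of $K_i$ exactly when $j\prec i$. Take a smooth function $\psi$ that is positive on $(0,1)$ and zero elsewhere, and set

$$D(t)=\sum_i2^{-i^2}\psi\Big(\frac{t-a_i}{\ell_i}\Big),\qquad C(t)=\sum_i\frac{2^{-i^2}}{\ell_i}\psi\Big(\frac{t-a_i}{\ell_i}\Big).$$

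The series converge with all derivatives, uniformly in $\prec$, and each $a_i$ is continuous in $\prec$. So $(C,D)$ depends continuously on $\prec$ in $\mathcal C^\infty$. The running constraint in (7.1) becomes

$$\dot x\ge-x/\ell_i\quad\text{a.e. on }K_i,\qquad i\in\mathbf N.\tag{7.2}$$

Start from $x(0)=1$, take equality in (7.2) on $N$ of the intervals, and keep $x$ constant elsewhere. Then $x(1)=e^{-N}$. Proposition 2.1 gives $\sup(\mathcal Q)\le-1$. The multiplier 1 on $x(0)\le1$ attains this value, so $\max(\mathcal Q)=-1$ for every order.

Suppose $i_1\succ i_2\succ\cdots$. The intervals $K_{i_n}$ move to the right and accumulate at a point $t^*\le1$. Starting from $x(0)=1$, take equality in (7.2) on these intervals and keep $x$ constant on the rest of $[0,t^*)$. The resulting function is locally Lipschitz and decreases to 0. Extended by zero, it is absolutely continuous and feasible. Hence $\min(\mathcal P)=-1$.

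Conversely, suppose a feasible $x$ has $x(0)>0$, and let $t^*$ be its first zero. Every left neighborhood of $t^*$ meets infinitely many $K_i$. Otherwise (7.2) would give $\dot x\ge-\Lambda x$ a.e. there for some $\Lambda$, and then $x(t^*)>0$. It follows that every $K_i$ beginning before $t^*$ ends strictly before $t^*$, and that another such interval lies to its right. This produces an infinite descending sequence. For a well-order, therefore, every feasible $x$ has $x(0)\le0$, and $x=0$ gives $\min(\mathcal P)=0$.

The data thus belong to $\mathcal D$ exactly when $\prec$ has an infinite descending sequence, which proves completeness. □

Consequently, any sufficient condition for strong duality that defines a Borel set of continuous data must miss some problems of the form (7.1) that have a saddle point.

## REFERENCES

[1] R.E. BELLMAN, *Dynamic Programming*, Princeton Univ. Press, 1957.

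[2] W.F. TYNDALL, *A duality theorem for a class of continuous linear programming problems*, SIAM J. Appl. Math., 13 (1965), pp. 644–666.

[3] R. GRINOLD, *Symmetric duality for continuous linear programs*, SIAM J. Appl. Math., 18 (1970), pp. 84–97.

[4] R.T. ROCKAFELLAR, *Linear-quadratic programming and optimal control*, SIAM J. Control Optim., 25 (1987), pp. 781–814.

[5] E. SHINDIN AND G. WEISS, *Symmetric strong duality for a class of continuous linear programs with constant coefficients*, arXiv:1403.0112.

[6] ——, *Structure of solutions for continuous linear programs with constant coefficients*, arXiv:1403.2186.

[7] M.V. RAMANA, *An exact duality theory for semidefinite programming and its complexity implications*, Math. Programming, 77 (1997), pp. 129–162.

[8] N. FIJALKOW, J. OUAKNINE, A. POULY, J. SOUSA-PINTO AND J. WORRELL, *On the decidability of reachability in linear time-invariant systems*, arXiv:1802.06575.

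[9] M. DANTAM AND A. POULY, *On the decidability of reachability in continuous time linear time-invariant systems*, arXiv:2006.09132.

[10] E. ASARIN AND O. MALER, *Achilles and the tortoise climbing up the arithmetical hierarchy*, J. Comput. System Sci., 57 (1998), pp. 389–398.

[11] O. BOURNEZ, *Achilles and the Tortoise climbing up the hyper-arithmetical hierarchy*, Theoret. Comput. Sci., 210 (1999), pp. 21–71.

[12] A.T. FULLER, *Relay control systems optimized for various performance criteria*, in Proc. First IFAC Congress (Moscow, 1960), Butterworths, London, 1961.

[13] M.I. ZELIKIN AND V.F. BORISOV, *Theory of Chattering Control*, Birkhäuser, Boston, 1994.

[14] A.C. HANSEN, *On the solvability complexity index, the n-pseudospectrum and approximations of spectra of operators*, J. Amer. Math. Soc., 24 (2011), pp. 81–124.

[15] H. ROGERS, JR., *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York, 1967.

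[16] A.S. KECHRIS, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.
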